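# Schur sampling and optimal symmetric shadows from repeated non-demolition measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation-invariant (PI) classical shadows come in a shallow version, which rotates all qudits identically and counts how many occupy each level, and a deep version built on the quantum Schur transform. Sauvage and Larocca asked whether the first can retain the advantages of the second. We show that it can, for spectrum estimation and for shadows, if the count is an ideal non-demolition measurement that is repeated on the same system. For $n$ qubits, $O(\log(n/\delta))$ counts along independent random axes give the exact total spin, except with probability $\delta$. For $n$ qudits of dimension $D$, $\min(n,D)\,\mathrm{polylog}(n/\delta)$ counts with adaptively chosen rotations perform weak Schur sampling with error $\delta$. Preceding the counts by Hadamard tests of random collective rotations gives unbiased shadows. Their worst-case variance on PI observables of unit spectral norm is optimal among unbiased single-copy shadows, up to an absolute constant. For qubits this variance is $\Theta(n)$ and takes $O(\log n)$ rounds. The results extend to every symmetry whose invariant operators are spanned by a representation of a compact connected Lie group.

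## I. Introduction

Classical shadows (CSs) [2] estimate $M$ expectation values to accuracy $\varepsilon$ from
$$S=O\Big(\frac{\log M}{\varepsilon^2}\max_i \mathrm{Var}[\hat o_i]\Big)$$
copies of a state. Sauvage and Larocca [1] showed that symmetries of the state, or of the observables, can greatly reduce these variances.

For permutation invariance they studied two protocols. The deep one applies the quantum Schur transform (QST), measures the irrep label $\lambda$, and runs Clifford shadows in the corresponding block. The shallow one applies $W^{\otimes n}$ for a random $W$ and measures the Hamming weight, or for qudits the occupation of each level. It never addresses an individual particle.

The label $\lambda$ is also what optimal spectrum estimation and spectrum testing require [3,4]. Its measurement is called weak Schur sampling. Ref. [1] closes by asking whether the shallow protocol could retain some of the advantages that the QST offers in such tasks.

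A single count says little about $\lambda$. However, the count commutes with $\lambda$, and so do the rotations. If counting disturbs the system no more than its projectors require, the label survives and can be queried again. The question is then how many queries are needed.

### 1. Scope and contributions

We assume throughout that operations are noiseless and that counts are non-demolition measurements. This is a stronger resource than Ref. [1] uses. Such a count is entangling, and cannot be replaced by measuring the qubits one by one. It can be realized with a cavity or with a logarithmic-depth circuit [5,6]. Under this assumption we prove the following.

1. **Qubits.** Repeating the shallow measurement of Ref. [1] $O(\log(n/\delta))$ times, without feedback, performs weak Schur sampling with error $\delta$ (Theorem 2). Without feedback, $\Omega(\log n/\log\log n)$ counts are necessary.
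2. **Qudits.** With feedback on the rotations, $\min(n,D)\,\mathrm{polylog}(n/\delta)$ counts drive the system to a highest-weight vector, whose occupation numbers are $\lambda$ (Theorem 3). For $n\ge D^4$, reaching such a vector needs $\Omega(D)$ counts.
3. **Shadows.** Let $m$ be the largest block dimension. Adding $O(\log m)$ one-ancilla Hadamard tests gives unbiased shadows of variance $O(m)\|O\|_\infty^2$ (Theorem 1). This is the optimal worst-case order for unbiased single-copy shadows. At fixed $D$, a single count has worst-case variance $\Omega(m^2)$.
4. **Other symmetries.** The readout and the variance bound extend to any symmetry whose invariant operators are spanned by a compact connected Lie group (Theorem 4).

### 2. Related works

The deep protocol of Ref. [1] and the later $\mathsf{SU}(2)$ shadows of Ref. [7] both use the QST. Weak Schur sampling is usually implemented with Clebsch–Gordan transforms [8,9], now also in parallel for qubits [10]. Alternatives use $O(n\log(n/\delta))$ random SWAP tests on qubits [11], or antisymmetrization on qudits [12,13]. All of these act on selected subsets of particles. Our concern is the number of collective operations, and we make no claim about gate counts.

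The closest work in method is that of Yu *et al.* [5]. They alternate collective rotations and non-demolition counts to prepare the central Dicke state in $O(\log n)$ rounds. There the spin is known to be $n/2$ and the process starts at the highest weight. Here the irrep is unknown and the highest weight is the target. Sequences of collective measurements have also been used to prepare singlets [14] and to approach coherent-state measurements [15,16]. The implementation of Keyl's measurement in Ref. [16] first obtains $\lambda$ from the QST.

It is known that repeated non-demolition measurements eventually reveal a conserved quantity [17]. What we add is a rate with logarithmic dependence on $n$. Our qudit procedure is modelled on Jacobi's eigenvalue algorithm and its Lie-algebraic version [18]. Its inner loop resembles the walk on spheres [19]. The passage from second and third moments to variances follows Ref. [2].

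## II. Symmetry and repeated measurements

We fix notation (Sec. II A) and define the allowed operations (Sec. II B). We then show that reading the irrep label suffices to build optimal shadows (Sec. II C).

### A. Notations

The Frobenius and spectral norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The letters $c,C$ denote positive absolute constants that may change between lines. We take $n\ge2$ and $0<\delta\le1/2$. Sums over measurement records include averages over random choices.

Let $\mathcal L^G$ be the algebra of operators that commute with a symmetry group $G$ on a finite-dimensional space $\mathcal H$. We assume that $\mathcal L^G$ is spanned by a unitary representation $R$ of a compact group $K$. Then
$$\mathcal H\cong\bigoplus_\lambda V_\lambda\otimes S_\lambda,\qquad O\cong\bigoplus_\lambda O_\lambda\otimes I\quad\text{for }O\in\mathcal L^G,$$
where the $V_\lambda$ are inequivalent irreps of $K$. We call each summand a *sector*, and write $m_\lambda=\dim V_\lambda$ and $m=\max_\lambda m_\lambda$.

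For permutations of $n$ qudits, $K=\mathsf U(D)$ and $R(W)=W^{\otimes n}$. The labels are partitions of $n$ with at most $D$ parts, and
$$m_\lambda=\prod_{a<b}\frac{\lambda_a-\lambda_b+b-a}{b-a}.\tag{1}$$
Thus $m\le(n+1)^{D(D-1)/2}$, and $m=\Theta(n^{D(D-1)/2})$ at fixed $D$.

### B. Counts, probes and readouts

A **counting round** applies some $R(W)$ and then measures the weight $t$ of a maximal torus of $K$. Its Kraus operators are $\Pi_tR(W)$, with $\Pi_t$ the weight projectors. For qudits, $t_a$ is the number of particles in level $a$.

A **probe round** draws Haar-random $W,W'\in K$ and a uniform phase $\omega$, independently. It performs the two-outcome measurement with Kraus operators
$$A_\pm=\tfrac12\big(R(W)\pm\omega R(W')\big).$$
This is a Hadamard test of $R(W^{-1}W')$ followed by $R(W)$. For qudits, the ancilla only picks up a phase that is linear in the occupation numbers in the eigenbasis of $W^{-1}W'$.

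All these Kraus operators lie in $\mathcal L^G$. The statistics of any input are therefore a mixture of the statistics of states on the individual $V_\lambda$, and we analyze one $V_\lambda$ at a time.

A **complete readout with error $\delta$** is a sequence of counting rounds, with an output $\hat\lambda$ computed from the record, such that for every $\lambda$:

- **(R1)** Every input in sector $\lambda$ gives $\hat\lambda=\lambda$ with probability at least $1-\delta$.
- **(R2)** The Kraus operator of any record with $\hat\lambda=\lambda$ has rank at most one on $V_\lambda$.

By (R1), on every input the law of $\hat\lambda$ is within total variation distance $\delta$ of weak Schur sampling.

### C. Optimal symmetric shadows

**Theorem 1.** *Apply $\lceil8\log_2m\rceil$ probe rounds, followed by any complete readout with error $\delta\le(2m)^{-20}$. For every Hermitian $O\in\mathcal L^G$ there is an estimator $\hat o$ such that, for every state $\rho$,*
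$$\mathbb E[\hat o]=\mathrm{Tr}[\rho O],\qquad \mathrm{Var}[\hat o]\le C\max_\lambda\|O_\lambda\|_2^2\le Cm\|O\|_\infty^2 .$$

The visible space is thus exactly $\mathcal L^G$, which is the criterion of Ref. [1] for a symmetric CS. Up to a constant, the bound is that of global Clifford shadows run inside each block.

The role of the probes is to scramble each block. Let $V$ be an irrep of dimension $d$, and let $u\in V$ be a unit vector. Starting from $u$, apply $s=\lceil8\log_2d\rceil$ independent steps
$$v\mapsto(gv+\omega g'v)/\sqrt2,\tag{2}$$
where $g,g'$ represent independent Haar-random elements of $K$ and $\omega$ is a uniform phase. Call the resulting law $\nu_u$. It is $K$-invariant, and satisfies $\mathbb E|v\rangle\langle v|=I/d$ and $\|v\|^2\le2^s\le 2d^8$. Appendix A proves the following.

**Lemma 1.** *For $v\sim\nu_u$, every traceless Hermitian $X$ and every state $\rho$ on $V$,*
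$$\mathbb E\langle v|X|v\rangle^2\ge\frac{\|X\|_2^2}{2d(d+1)},\qquad \mathbb E\big[\langle v|\rho|v\rangle\langle v|X|v\rangle^2\big]\le\frac{C\|X\|_2^2}{d^3}.$$

*Proof of Theorem 1.* Define $\mathcal M_u(X)=d\,\mathbb E_{\nu_u}\big[\langle v|X|v\rangle\,|v\rangle\langle v|\big]$. This map is self-adjoint and, by Schur's lemma, preserves traceless operators. By Lemma 1 it is invertible on them, with $\|\mathcal M_u^{-1}(X)\|_2\le2(d+1)\|X\|_2$.

*The estimator.* Suppose the readout returns $\lambda$. Put $d=m_\lambda$ and $s=\lceil8\log_2d\rceil$. Let $A_1,\dots,A_s$ be the Kraus operators of the first $s$ probes on $V_\lambda$, and let $y$ be the record of all later rounds. By (R2), the effect of $y$ on $V_\lambda$ is $w_y|u\rangle\langle u|$ for a unit vector $u$ depending on $y$. Write $O_\lambda=\bar o_\lambda I+O^0_\lambda$ with $O_\lambda^0$ traceless, and set
$$v=2^{s/2}A_1^\dagger\cdots A_s^\dagger u,\qquad \tilde o=\bar o_\lambda+\langle v|\mathcal M_u^{-1}(O_\lambda^0)|v\rangle .$$
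Set $\tilde o=0$ if the output is not a valid label or if $w_y=0$. In all cases $|\tilde o|\le9m^{10}\|O\|_\infty$.

*Correct labels.* Let the input be a state $\rho$ on $V_\lambda$, and let $y$ return $\lambda$. The later rounds are chosen independently of the first $s$ probes, and the signs of these probes can be absorbed into their uniform phases. Hence $(y,v)$ has law $w_y\langle v|\rho|v\rangle\,\nu_u(dv)$. Given $y$, the law of $v$ is $d\langle v|\rho|v\rangle\,\nu_u(dv)$. By the definition of $\mathcal M_u$ and Lemma 1,
$$\mathbb E[\tilde o\mid y]=\mathrm{Tr}[\rho O_\lambda],\qquad \mathbb E[\tilde o^2\mid y]\le2\bar o_\lambda^2+\frac{C}{d^2}\|\mathcal M_u^{-1}(O^0_\lambda)\|_2^2\le C\|O_\lambda\|_2^2 .$$

*Wrong labels.* These have probability at most $\delta$. They add at most $81m^{20}\delta\|O\|_\infty^2\le\|O\|_\infty^2$ to the second moment. They cause a bias of at most $10m^{10}\delta\|O\|_\infty\le\|O\|_\infty/(2m)$.

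*Removing the bias.* Define a linear map $\mathcal B$ on the Hermitian part of $\mathcal L^G$ by $\mathbb E[\tilde o]=\mathrm{Tr}[\rho\,\mathcal B(O)]$. We have shown that $\|\mathcal B(O)-O\|_\infty\le\|O\|_\infty/(2m)$. So $O'=\mathcal B^{-1}(O)$ exists and $\|O'-O\|_\infty\le\|O\|_\infty/m$. In particular $\max_\lambda\|O'_\lambda\|_2\le2\max_\lambda\|O_\lambda\|_2$. Take for $\hat o$ the estimator $\tilde o$ built from $O'$. ∎

We make no claim on the cost of computing $\mathcal B^{-1}$. That step can be skipped at the price of the bias above, which is proportional to $\delta$.

A standard dimension count (App. D) shows that the order $m$ is optimal.

**Proposition 1.** *Consider any single-copy measurement, chosen independently of the observable, with unbiased estimators for all Hermitian $O\in\mathcal L^G$. Some state and some $O$ with $\|O\|_\infty\le1$ have variance at least $m/2-1$. If the measurement is drawn at random from measurements with at most $N_{\rm out}$ outcomes each, the same holds with $\dim\mathcal L^G/N_{\rm out}$ in place of $m$.*

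For one counting round on qudits at fixed $D$, this ratio is $\binom{n+D^2-1}{D^2-1}/\binom{n+D-1}{D-1}=\Theta(m^2)$. It remains to construct short complete readouts.

## III. Permutation invariance in qubit systems

For qubits the label is the total spin $j\le n/2$, and a count returns the eigenvalue $\mu$ of $J_z$. We first show how to read $j$ (Sec. III A). We then show how to move to $\mu=j$ (Sec. III B), which is needed for qudits.

### A. Reading the total spin

**Theorem 2.** *For $n$ qubits, $O(\log(n/\delta))$ counting rounds with independent Haar-random $W\in\mathsf{SU}(2)$ form a complete readout with error $\delta$.*

Group the rounds in pairs. From each pair keep the first outcome $\mu$, the polar Euler angle $\beta$ of the second rotation, and the second outcome $\mu'$. Averaged over the first rotation, the state on $V_j$ is maximally mixed, whatever happened before. The triples are therefore independent, with law
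$$P_j(\mu,\beta,\mu')=\frac{\sin\beta}{2(2j+1)}\,d^j_{\mu'\mu}(\beta)^2,$$
where $d^j$ is Wigner's real rotation matrix.

The marginals of $\mu$ for spins $j$ and $j+1$ differ by only $O(1/j)$. The dependence on $\beta$, however, has interference fringes, and these move by a constant fraction of a period when $j$ increases by one. Appendix B turns this into a uniform bound.

**Lemma 2.** *For all distinct spins $j,j'$ with $j'-j\in\mathbb Z$, we have $\|P_j-P_{j'}\|_1\ge c$.*

*Proof of Theorem 2.* Output the maximum-likelihood spin given $L$ triples. By Lemma 2, $\int\sqrt{P_jP_{j'}}\le(1-c^2/4)^{1/2}$. By Markov's inequality, a wrong spin is at least as likely as the true one with probability at most $(1-c^2/4)^{L/2}$. A union bound over at most $n/2$ wrong spins gives (R1) with $L=O(\log(n/\delta))$. Property (R2) holds because the weight spaces of $V_j$ are one-dimensional. ∎

Since $m=n+1$, Theorems 1 and 2 give PI shadows with $O(\log n)$ probe and counting rounds per copy and no feedback. The variance is $O(n)\|O\|_\infty^2$ in general. It is $O(1)$ for the fidelity with any pure state of the symmetric subspace, including the GHZ benchmark of Ref. [1].

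### B. Steering to the highest weight

Suppose now that $j$ is known. Put $N=2j$, let $k=j-\mu$ be the distance of the last outcome from the top, and fix $\eta=10^{-6}$. Before the next count, act as follows:

- If $k=0$, do nothing.
- If $k>N/2$, rotate by $\pi$ about the $y$ axis.
- Otherwise, rotate about the $y$ axis by the angle $\beta$ with $\sin^2(\beta/2)=\eta k/N$.

**Lemma 3.** *For $j\le n/2$ and any initial $\mu$, this rule reaches $\mu=j$ within $O(\log^2n\,\log(1/\delta))$ rounds, except with probability $\delta$.*

The proof (App. C) shows that $\log k$ behaves like an almost unbiased random walk on an interval of length $\log N$.

## IV. Qudit systems and other symmetries

For $D\ge3$ the weight spaces can be large, so one count no longer prepares a known vector of $V_\lambda$. We instead apply the qubit procedures to pairs of levels (Sec. IV A). The same argument works for any root system (Sec. IV B). Lower bounds on the number of rounds follow in Sec. IV C.

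### A. A Jacobi iteration

**Theorem 3.** *For $n$ qudits of any dimension $D$, there is a complete readout with error $\delta$ that uses*
$$O\big(\min(n,D)\,\log^2n\,\log^2(n/\delta)\big)$$
*counting rounds with adaptively chosen rotations. Its output is the last measured weight. On success, the factor $V_\lambda$ is left in its highest-weight vector. The factor $S_\lambda$ is never acted on.*

*Proof.* Begin with one count. If $D>n$, permute the levels so that all occupied ones are among the first $n$, and work in $(\mathbb C^n)^{\otimes n}$ from then on. This does not change $\lambda$, which is determined by the action of the symmetric group. So assume $D\le n$.

Let $E_{ab}=\sum_{i=1}^n(|a\rangle\langle b|)_i$. Each pair $a<b$ defines a spin with $J_+=E_{ab}$ and $\mu=(t_a-t_b)/2$. A *sweep* consists of three steps:

1. Draw a uniformly random maximal matching of the $D$ levels.
2. On all matched pairs simultaneously, read the spin as in Theorem 2.
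3. On all matched pairs simultaneously, steer to $\mu=j$ as in Lemma 3. A pair whose outcomes contradict its estimated spin stays idle.

The $\mathsf{SU}(2)$ actions of disjoint pairs commute, and all operations in the sweep commute with their Casimirs. We may therefore compute probabilities as if all the spins $j$ had been measured at the start. The totals $t_a+t_b$ are conserved, so a count is exactly a measurement of each pair's $\mu$. Theorem 2 and Lemma 3 thus apply to each pair. By a union bound, $O(\log^2n\,\log(n/\delta))$ rounds bring every pair to $\mu=j$, except with probability $\gamma=\delta/(6n^3)$.

*A potential.* Set $\kappa(t)=\sum_at_a(t_a+D+1-2a)$. The Casimir operator
$$\sum_{a,b}E_{ab}E_{ba}=\sum_aE_{aa}^2+\sum_{a<b}(E_{aa}-E_{bb})+2\sum_{a<b}E_{ba}E_{ab}$$
acts on $V_\lambda$ as the scalar $\kappa(\lambda)$. For a unit vector $\psi\in V_\lambda$ of weight $t$, this gives
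$$\Phi:=\kappa(\lambda)-\kappa(t)=2\sum_{a<b}\|E_{ab}\psi\|^2.\tag{3}$$
So $\Phi$ is an integer in $[0,3n^2]$, and it vanishes exactly when $t=\lambda$. It plays the role of the off-diagonal norm in Jacobi's algorithm.

*Contraction.* Let $\psi$ be the state at the start of a sweep. A successful sweep moves $k=j-\mu$ particles from level $b$ to level $a$ in each matched pair. That pair increases $\kappa(t)$ by
$$2k(2\mu+k+b-a)\ge2(j-\mu)(j+\mu+1).$$
On success, the new potential is therefore at most
$$\Phi^*=\Phi-2\sum_{\rm pairs}(j-\mu)(j+\mu+1).$$
The fully raised weight is a weight of $V_\lambda$, so $\Phi^*\ge0$ whether or not the sweep succeeds.

Averaged over the spin of the pair, $(j-\mu)(j+\mu+1)$ equals $\|E_{ab}\psi\|^2$. Each pair is matched with probability at least $1/D$. Equation (3) then gives $\mathbb E\Phi^*\le(1-1/D)\Phi$. Including failures,
$$\mathbb E\,\Phi_{\rm new}\le(1-1/D)\,\Phi+3n^2\gamma .$$
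By linearity this also holds for mixed states of weight $t$.

After $\lceil D\ln(6n^2/\delta)\rceil$ sweeps we have $\mathbb E\Phi\le\delta/2+3n^2D\gamma\le\delta$. Since $\Phi$ is a non-negative integer, $t=\lambda$ except with probability $\delta$, which is (R1). The weight $\lambda$ has multiplicity one in $V_\lambda$, which gives (R2). ∎

By Theorem 1 and Eq. (1), PI shadows with variance $O(m)\|O\|_\infty^2$ need $\mathrm{poly}(D,\log n)$ probe and counting rounds per copy. At fixed $D$ this is $O(\log^4n)$.

### B. Compact Lie groups

**Theorem 4.** *Let $K$ be a compact connected Lie group with $r\ge1$ positive roots. Let $n\ge2$ bound $|\langle t,\alpha^\vee\rangle|$ over all weights $t$ of $R$ and all roots $\alpha$. There is an adaptive complete readout with error $\delta$ that uses $O(r\log^2n\,\log^2(nr/\delta))$ counting rounds.*

*Proof.* Begin with one count. In each sweep, use the $\mathsf{SU}(2)$ of one uniformly random positive root $\alpha$, with raising operator $e_\alpha$. Its spins are at most $n/2$. Weights change only along $\alpha$, so a count measures $\mu=\langle t,\alpha^\vee\rangle/2$.

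Normalize the invariant inner product so that all $|\alpha|^2\in\{1,2,3\}$. Let $\varrho$ be half the sum of the positive roots, and set $\kappa(t)=\langle t,t+2\varrho\rangle$. The Casimir identity becomes
$$\Phi=\kappa(\lambda)-\kappa(t)=\sum_{\alpha>0}|\alpha|^2\|e_\alpha\psi\|^2\le3r(n+1)^2 .$$
Also,
$$\kappa(t+k\alpha)-\kappa(t)=|\alpha|^2k\big(2\mu+\langle\varrho,\alpha^\vee\rangle+k\big).$$
Since $\lambda-t$ is a sum of roots, this shows that $\Phi$ is an integer. For $k=j-\mu$ the increment is at least $|\alpha|^2(j-\mu)(j+\mu+1)$, because $\langle\varrho,\alpha^\vee\rangle\ge1$. The proof of Theorem 3 now applies with contraction factor $1-1/r$ and $\gamma=\delta/(6r^2(n+1)^2)$. ∎

### C. Lower bounds on the number of rounds

**Proposition 2.** *(a) For qubits, consider counting rounds whose rotations do not depend on earlier outcomes. Satisfying (R1) with $\delta\le1/3$ takes $\Omega(\log n/\log\log n)$ rounds. (b) For $n\ge D^4$, every complete readout of $n$ qudits, adaptive or not, takes $\Omega(D)$ rounds.*

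The proof is in App. D.

## V. Conclusion and Outlook

A non-abelian charge can be read by repeatedly measuring abelian charges in changing frames. With ideal non-demolition measurements, the number of repetitions is polylogarithmic in the size of the charge. Together with random Hadamard tests, this gives the variance of block-diagonal shadows without a block-diagonalizing circuit.

### A. Applications

Any test of the spectrum of $\sigma$ from $\sigma^{\otimes n}$ can be replaced by weak Schur sampling and classical processing, with the same worst-case guarantee [4]. By Theorem 3, adaptive collective rotations and non-demolition counts attain the optimal copy complexity of every such test, with an additive $\delta$ in the failure probability. They likewise reproduce the spectrum estimator of Ref. [3].

Theorem 4 also covers fermions with $D$ flavours on $L$ sites. By Howe duality [20], the $\mathsf U(D)$-invariant operators are spanned by flavour-independent hopping unitaries from $\mathsf U(L)$. The required count is a flavour-blind measurement of the site occupations.

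### B. Future works

Our readouts consume the state on $V_\lambda$. They therefore do not give sample-optimal tomography of $\sigma$, which Ref. [1] also mentions. We have not treated noise that breaks the symmetry, and we have not optimized constants. It also remains open whether feedback is necessary for $D\ge3$.

## Appendix A: Moments of the probe vectors

We prove Lemma 1. The case $d=1$ is trivial, so let $d\ge2$.

Replacing $u$ by a Haar-random rotation of $u$ does not change $\nu_u$. We may thus assume that every iterate of Eq. (2), including the initial one, has a $K$-invariant law. Let $\Sigma_k=\mathbb E(|v\rangle\langle v|)^{\otimes k}$, let $\mathsf P_k$ project onto the symmetric subspace of $V^{\otimes k}$, and put $\Omega=\mathrm{Tr}_1\Sigma_3$.

Expand one step of Eq. (2). The average over $\omega$ removes the cross terms. By Schur's lemma, a tensor factor that is rotated on its own averages to $\|v\|^2I/d$. Hence
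$$\Sigma_2'=\tfrac12\Sigma_2+\frac{\mathrm{Tr}\,\Sigma_2}{d^2}\mathsf P_2,\qquad \Sigma_3'=\tfrac14\Sigma_3+\frac9{4d}\mathsf P_3(I\otimes\Omega)\mathsf P_3.\tag{A1}$$

### 1. Second moment

After $s$ steps, $\Sigma_2=2^{-s}\Sigma_2^{(0)}+a\mathsf P_2$. Since $\mathrm{Tr}\,\Sigma_2=\mathbb E\|v\|^4\ge1$, we have $a\ge1/(d(d+1))$. The first term has non-negative overlap with $X\otimes X$, and $\mathrm{Tr}[\mathsf P_2(X\otimes X)]=\|X\|_2^2/2$. This proves the first bound.

### 2. Third moment

For $d\le3$, the second bound follows from $\|v\|^2\le2d^8$. Let $d\ge4$.

On $V\otimes\mathrm{Sym}^2V$ we have $\mathsf P_3=(I+\mathsf F_{12}+\mathsf F_{13})/3$, where the $\mathsf F$ are swaps. Expanding gives
$$9\,\mathrm{Tr}_1[\mathsf P_3(I\otimes\Omega)\mathsf P_3]=(d+4)\Omega+4\mathsf P_2(I\otimes\mathrm{Tr}_1\Omega)\mathsf P_2 .$$
The trace of the right-hand side is $3(d+2)\mathrm{Tr}\,\Omega$. By invariance, $\mathrm{Tr}_1\Omega=(\mathrm{Tr}\,\Omega)I/d$. Equation (A1) therefore yields
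$$\Omega'=\Big(\frac12+\frac1d\Big)\Omega+\frac{\mathrm{Tr}\,\Omega}{d^2}\mathsf P_2,\qquad \mathrm{Tr}\,\Sigma_3'=\Big(1+\frac3{2d}\Big)\mathrm{Tr}\,\Sigma_3 .$$

After $i$ steps, $\Omega$ is a non-negative multiple of $\mathsf P_2$ plus a positive operator of trace at most $(3/4)^i$. Inserting this in Eq. (A1) gives $\Sigma_3=b\mathsf P_3+\Xi$ after $s$ steps, with $b\ge0$, $\Xi\succeq0$ and
$$\mathrm{Tr}\,\Xi\le4^{-s}+\frac98\sum_{i<s}4^{-(s-1-i)}\Big(\frac34\Big)^i\le4\Big(\frac34\Big)^s\le\frac4{d^3}.$$
Moreover $b\le6d^{-3}(1+\frac3{2d})^s\le Cd^{-3}$. Finally,
$$\mathrm{Tr}[\mathsf P_3(\rho\otimes X\otimes X)]=\tfrac16\big(\mathrm{Tr}X^2+2\,\mathrm{Tr}[\rho X^2]\big)\le\tfrac12\|X\|_2^2,$$
and $\Xi$ contributes at most $\|X\|_\infty^2\,\mathrm{Tr}\,\Xi$. ∎

## Appendix B: Separation of spins

We prove Lemma 2. Let $j<j'$. The marginal of $\mu$ gives $\|P_j-P_{j'}\|_1\ge2/(2j+3)$. We may therefore assume that $j$ exceeds a large absolute constant.

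### 1. A region of constant probability

Let $\mathcal I=[\frac\pi2-\frac1{10},\frac\pi2+\frac1{10}]$. Call $(\mu,\mu')$ *good* if $|\mu|\le0.1j$ and $|\mu'|\le0.9j$. For $|\mu|\le0.1j$,
$$\mathbb E[\mu'^2\mid\mu,\beta]=\mu^2\cos^2\beta+\tfrac12\big(j(j+1)-\mu^2\big)\sin^2\beta\le0.6j^2 .$$
By Markov's inequality, the event that the pair is good and $\beta\in\mathcal I$ has $P_j$-probability at least $c$.

Fix a good pair, and write $U=P_j(\mu,\cdot,\mu')$, $Y=P_{j'}(\mu,\cdot,\mu')$ and $Z=U-Y$. It suffices to show
$$\int_{\mathcal I}|Z|\ge c\int_{\mathcal I}U.\tag{B1}$$

### 2. Oscillation

Write $U=f^2$, with $f$ proportional to $\sqrt{\sin\beta}\,d^j_{\mu'\mu}(\beta)$. The differential equation of the Wigner functions [21] reads
$$f''+qf=0,\qquad q=\big(j+\tfrac12\big)^2-\frac{\mu^2+\mu'^2-2\mu\mu'\cos\beta-\frac14}{\sin^2\beta}.$$
On $\mathcal I$ we have $0.15j^2\le q\le2j^2$ and $|q'|,|q''|\le Cj^2$. For spin $j'$, the function $q$ is replaced by $q+\Delta$, where $\Delta=(j'-j)(j'+j+1)\ge j$.

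The energy $\mathcal E=f'^2+qf^2$ is positive and satisfies $|\mathcal E'|=|q'|f^2\le C\mathcal E$. So there is $a>0$ with $cj^2a\le\mathcal E\le Cj^2a$ on $\mathcal I$. Using the differential equation, we get $|U^{(i)}|\le Cj^ia$ for $0\le i\le3$.

Fix a smooth bump function $\chi\ge0$ supported in $\mathcal I$. Integrating $(ff')'$ and $(f^3f')'$ against $\chi$ by parts gives
$$\int\chi\,(f'^2-qf^2)=O(ja),\qquad\int\chi\,(3f^2f'^2-qf^4)=O(ja^2).$$
The first identity and $\mathcal E\ge cj^2a$ give $\int\chi f^2\ge ca$. By Cauchy–Schwarz, $\int\chi f^4\ge ca^2$. The second identity then gives
$$\int\chi\,U'^2=4\int\chi f^2f'^2\ge cj^2a^2.\tag{B2}$$

### 3. Comparing the two spins

Let $\mathcal Dh=h'''+4qh'+2q'h$. This operator is antisymmetric under integration by parts. Direct differentiation gives $\mathcal DU=0$ and $\mathcal DY=-4\Delta Y'$. Hence
$$4\Delta U'=\mathcal DZ+4\Delta Z'.$$
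Multiply by $\zeta=\chi U'$ and integrate:
$$4\Delta\int\chi\,U'^2=-\int Z\,(\mathcal D\zeta+4\Delta\zeta').\tag{B3}$$

We have $|\zeta'|\le Cj^2a$. Differentiating $\mathcal DU=0$ gives $\mathcal D(U')=-4q'U'-2q''U$, so
$$\mathcal D\zeta=\chi\,\mathcal D(U')+3\chi'U'''+3\chi''U''+\chi'''U'+4q\chi'U'=O(j^3a).$$
Equations (B2) and (B3) now give
$$c\,\Delta j^2a^2\le C(j^3+\Delta j^2)\,a\int_{\mathcal I}|Z| .$$
Since $\Delta\ge j$, we obtain $\int_{\mathcal I}|Z|\ge ca$. As $U\le Ca$ on $\mathcal I$, Eq. (B1) follows. ∎

## Appendix C: Steering time

We prove Lemma 3. Let $H_k=\sum_{i=1}^k1/i$. Consider a step from $1\le k\le N/2$ to a random $k'$, and put $\xi=k'-k$.

### 1. Drift

Let $h$ be diagonal in the weight basis, with entries $h(k)$. The operator $-\sum_{i=x,y,z}[J_i,[J_i,h]]$ is diagonal, with entries
$$k(N-k+1)\big(h(k-1)-h(k)\big)+(N-k)(k+1)\big(h(k+1)-h(k)\big).$$
For $h(k)=H_k$ these equal $-1+(N+1)\mathbf 1_{k=0}$.

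Let $F(x)=\mathbb EH_{k'}$, viewed as a polynomial in $x=\sin^2(\beta/2)$. It is the expectation of $h$ rotated to an axis of polar angle $\beta$. The double commutator above acts as the spherical Laplacian in that axis, which here is $\partial_x\,x(1-x)\,\partial_x$. Also $\Pr[k'=0]=\binom Nkx^k(1-x)^{N-k}$. Therefore
$$\big(x(1-x)F'\big)'=-1+(N+1)\Pr[k'=0]\le(N+1)\binom Nkx^k .$$
Integrate twice, up to $x=\eta k/N\le1/2$. Using $\binom Nkx^k\le(e\eta)^k\le e\eta$, we get
$$\mathbb EH_{k'}-H_k\le\frac{2(N+1)\binom Nkx^{k+1}}{(k+1)^2}\le\frac{11\eta^2}k.\tag{C1}$$

### 2. Fluctuations

The variable $-\xi$ has the law of the observable $Q=\cos\beta\,J_z+\sin\beta\,J_x-\mu$ in the state $|j,\mu\rangle$. Thus
$$\mathbb E\xi^2\ge\tfrac12\sin^2\beta\,\big(k(N-k)+N/2\big)\ge\eta k^2/2 .$$
The matrix $Q$ is tridiagonal, and its entries in columns $k-1,k,k+1$ have modulus at most $2k$. Hence
$$\mathbb E\xi^4=\|Q^2|j,\mu\rangle\|^2\le36k^2\,\mathbb E\xi^2 .$$
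For $0\le\theta\le1$ we have $\min(\xi^2,k^2)\ge\theta\xi^2-\theta^2\xi^4/(4k^2)$. Taking $\theta=1/18$ gives $\mathbb E\min(\xi^2,k^2)\ge\eta k^2/72$. Since $|H_{k'}-H_k|\ge\min(|\xi|,k)/(2k)$,
$$\mathbb E\min(|H_{k'}-H_k|,1)^2\ge\eta/288.\tag{C2}$$

### 3. Hitting time

Put $B=H_N$ and $\phi(z)=2Bz-z^2+B(1-e^{-z})$. On $[0,B]$ we have $0\le\phi\le2B^2$ and $0\le\phi'\le3B$. For $z\le H_k+1$,
$$-\phi''(z)=2+Be^{-z}\ge2+\frac B{e^2k}.$$
Concavity, Taylor's formula and Eqs. (C1) and (C2) give
$$\mathbb E\,\phi(H_{k'})-\phi(H_k)\le\frac{33B\eta^2}k-\frac\eta{576}\Big(2+\frac B{e^2k}\Big)\le-\frac\eta{288}.$$

A rotation by $\pi$ replaces $k$ by $N-k<k$. It does not increase $\phi(H_k)$, and it never occurs twice in a row. By optional stopping, the expected time to reach $k=0$ is $O(B^2)=O(\log^2n)$ from any starting point. Markov's inequality, applied to $\lceil\log_2(1/\delta)\rceil$ consecutive time blocks, completes the proof. ∎

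## Appendix D: Lower bounds

### 1. Proof of Proposition 1

We use symmetric inputs, so we may twirl the effects $F_y$ into $\mathcal L^G$. Consider the state with expectations $\tau(X)=\sum_\lambda p_\lambda\mathrm{Tr}[X_\lambda]/m_\lambda$. Let $O$ have independent Haar-random unitary blocks, and estimate it by combining the estimators of its Hermitian and anti-Hermitian parts.

Unbiasedness gives $1=\tau(O^\dagger O)=\sum_y\hat o(y)\,\tau(O^\dagger F_y)$. By Cauchy–Schwarz, $\mathbb E|\hat o|^2\ge1/\mathcal Q$, where
$$\mathcal Q=\sum_y\frac{|\tau(O^\dagger F_y)|^2}{\tau(F_y)},\qquad \mathbb E_O|\tau(O^\dagger F)|^2=\sum_\lambda\frac{p_\lambda^2}{m_\lambda^3}\mathrm{Tr}[F_\lambda^2].$$

If $p$ is concentrated on a largest block, then $\mathrm{Tr}[F_\lambda^2]\le(\mathrm{Tr}F_\lambda)^2$ gives $\mathbb E_O\mathcal Q\le1/m$. If $p_\lambda=m_\lambda^2/\dim\mathcal L^G$, the last sum equals $\tau(F^2)/\dim\mathcal L^G\le\tau(F)/\dim\mathcal L^G$. Then $\mathbb E_O\mathcal Q\le N_{\rm out}/\dim\mathcal L^G$ for each measurement, and hence for a random choice among them.

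In either case, fix an $O$ for which $\mathcal Q$ is at most its mean. One of its two parts has second moment at least $1/(2\mathcal Q)$ and squared mean at most $1$. ∎

### 2. Proof of Proposition 2

(a) Draw $j$ uniformly from the allowed spins in $[n/4,n/2]$, and take the maximally mixed state on $V_j$. Fix the rotations. Given $j$, the outcomes form a Markov chain with uniform marginals.

The symmetric transition matrix $d^j_{\mu'\mu}(\beta)^2$ has eigenvalues $\mathrm{Leg}_\ell(\cos\beta)$ for $0\le\ell\le2j$, where $\mathrm{Leg}_\ell$ is the Legendre polynomial. Its eigenvectors are the diagonal spherical tensor operators. Put $w=1+n\sin\beta$. Bernstein's inequality $\mathrm{Leg}_\ell(\cos\beta)^2\le2/(\pi\ell\sin\beta)$ bounds the mean collision probability of a step by
$$\frac1{2j+1}\sum_\ell\mathrm{Leg}_\ell(\cos\beta)^2\le\frac{C\log n}w .$$
By Jensen's inequality, the entropy of $\mu'$ given $(\mu,j)$ is at least $\log(w/(C\log n))$.

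On the other hand, $\mathbb E[(\mu'-\mu\cos\beta)^2\mid\mu]\le n^2\sin^2\beta$. So the entropy of $\mu'$ given $\mu$ alone is at most $\log(Cw)$. The first outcome carries $O(1)$ bits about $j$. By the chain rule, $T$ outcomes carry $O(T\log\log n)$ bits, while Fano's inequality requires $\Omega(\log n)$.

(b) For fixed random choices, $T$ rounds have at most $(n+1)^{(D-1)T}$ records. By (R2), each record with output $\lambda$ has an effect of trace at most one on $V_\lambda$. Applying (R1) to the maximally mixed state gives $(n+1)^{(D-1)T}\ge m_\lambda/2$.

Choose $\lambda$ with all consecutive gaps at least $\lfloor2n/D^2\rfloor$. For $n\ge D^4$, Eq. (1) gives $m_\lambda\ge(2\sqrt n)^{D(D-1)/2}$. Hence $T=\Omega(D)$. ∎
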